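# Multi-Objective Online Matching without Large Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Online matching systems are usually judged by several objectives at once. The strongest known tradeoffs between such objectives assume that agents have large capacities, so that items are effectively divisible. For small capacities the known guarantees are weaker, and fractional matchings cannot be rounded online without loss.

We show that the assumption is unnecessary when the graph and the arrival order are adversarial and matches are final (there is no disposal). For any number of linear objectives, a black-box reduction turns every fractional algorithm into a randomized algorithm for unit capacities with the same competitive ratios, up to a factor $1-\epsilon$. If the nonzero weights lie in a fixed range and each optimum is much larger than the square root of the maximum matching size, the guarantees hold simultaneously with high probability. For scale-invariant objectives on separate groups of agents, we also reduce the exact Pareto frontier to single-objective problems. In particular, the frontier for $k$ vertex-weighted objectives is $\big(p_c(1-e^{-1/p_c})\big)_{c\le k}$ with $\sum_c p_c=1$, for all capacities. For bi-objective matching with two edge colors and a perfect matching in each, we raise the asymptotic ratio from $0.573$ to the optimal $1-1/e$.

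## 1 Introduction

In online matching, items arrive one at a time, and each must be given at once to an interested agent with spare capacity. The adversarial theory has two branches. With large capacities, one splits items and balances loads [12, 16, 6]. With unit capacities, one uses the randomized Ranking algorithm [13, 2]. For a single vertex-weighted objective, both give the ratio $1-1/e$. Rounding does not explain this agreement, because some fractional matchings cannot be rounded online without loss [8].

The distinction matters more when there are several objectives, as when a publisher cares about revenue, clicks and reach. Fractional algorithms are easy to combine, since each objective can control a share of every item. Esfandiari, Korula and Mirrokni [9] simulate these shares by tossing a coin for each item. For two objectives and capacities tending to infinity, they obtain the ratios
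$$\Big(p\big(1-e^{-1/p}\big),\ (1-p)\big(1-e^{-1/(1-p)}\big)\Big), \tag{1}$$
and show that this curve is nearly optimal. With unit capacities, independent coins fall short of (1) even on unweighted graphs (Section 2.1). One can instead toss a single coin and serve one objective throughout, but then the matching produced may be worthless for the other. We ask whether indivisibility really shrinks the set of achievable tradeoffs.

**Our contributions.** We show that it does not. Throughout, the adversary is oblivious and may choose any bipartite graph and arrival order, the objectives are linear, and matches are final.

- *Capacities do not matter.* Given any fractional algorithm, we run it on a lift of the input graph and reproduce its allocation edge by edge with a random integral matching, up to a factor $1-\epsilon$ (Theorem 2.3). Hence fractional, large-capacity and unit-capacity algorithms achieve the same vectors of competitive ratios (Theorem 2.4). This holds for any number of objectives and any prescribed sets of possible edge weights, including problems whose optimal ratios are unknown.
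- *One matching serves all objectives.* If the nonzero weights lie in a fixed range and each optimum is much larger than the square root of the maximum matching size, the guarantees hold together with high probability (Theorem 2.6).
- *Fixed shares are optimal.* Suppose the objectives are scale-invariant and concern separate groups of agents. Then the Pareto frontier is traced by giving each objective a fixed share of every item (Theorem 3.2).
- *Exact ratios.* We compute the frontier when each agent's edge weights lie within a given factor and the groups are separate (Theorem 4.2). We also compute it for $k$ arbitrary vertex weightings of one graph (Theorem 4.3). In particular, (1) is exactly optimal, and for vertex weights it needs no capacity assumption. Finally, we close the gap between $0.573$ and $1-1/e$ left by Aggarwal, Cai, Mehta and Pierrakos [1] for two edge colors (Theorem 5.1).

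**Related Work.** The curve (1) first appeared in the work of Korula, Mirrokni and Zadimoghaddam [14] on weight and cardinality, together with a weaker curve for small capacities. Both [14] and [9] allow arbitrary edge weights with free disposal [11]. Our model overlaps theirs for vertex weights, where disposal is useless. For general edge weights with disposal and unit capacities, even the single-objective ratio is open, and the best known value is $0.6$ [10]. For budgeted allocation with large bids, the optimal ratio is below $1-1/e$ [18], so no analogue of Theorem 2.4 holds there.

The closest rounding result is due to Buchbinder, Naor and Wajc [7]. They round without loss those fractional algorithms that split each item between two agents and obey an additional constraint. Our reduction accepts every fractional algorithm, and changes the input on which it runs.

Several ingredients are borrowed. Random seeds and the comparison with a run in which one vertex is deleted come from the analysis of Ranking [13, 8]. Mihail and Tröbst [17] use that comparison to prove concentration for vertex weights. Our lifts are built from the triangular instances of [13, 12]. Calibrating offers to prescribed unconditional probabilities is familiar from [3], and majorization of load vectors is used to study water-filling in [4]. The case $p=1$ of Lemma 4.1 is due to Ma and Simchi-Levi [15].

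## 2 Multi-Objective Online Matching with Unit Capacities

### 2.1 Model and Overview

A *$k$-objective problem* is a family $\mathcal T$ of subsets of $\mathbb R^k_{\ge0}$, called *types*. An instance $G$ has a finite set $A$ of agents, whose types are announced in advance. Items arrive one by one and reveal their edges; parallel edges are allowed. An edge $e=ij$ from item $i$ to agent $j$ has a weight vector $w_e=(w_e^1,\dots,w_e^k)$ belonging to the type of $j$. For example, singleton types give vertex weights. Other types describe price menus, bounded ranges or correlations between objectives.

Capacities are $1$ unless stated otherwise. An *integral* algorithm irrevocably matches each item along at most one edge, and may be randomized. A *fractional* algorithm deterministically and irrevocably assigns masses $x_e\ge0$ to the edges of the arriving item, keeping the total at each vertex at most $1$. The total at an agent is its *load*.

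Let $V_c$ be the algorithm's value in objective $c$. Let $\mathrm{OPT}_c$ be the maximum weight of a matching under $w^c$, and let $\nu$ be the maximum size of a matching. For $\alpha\in[0,1]^k$, an algorithm is *$\alpha$-competitive* if $E[V_c]\ge\alpha_c\mathrm{OPT}_c$ for every $c$ and every instance. The vector $\alpha$ is *achievable* if $(1-\epsilon)\alpha$-competitive algorithms exist for all $\epsilon>0$.

As a warmup, we show that independent coins miss (1) at $p=1/2$. Take three agents, in a hidden random order, that count only for the first objective. Three items arrive, adjacent to the first three, two and one of these agents, and each is passed to the first objective with probability $1/2$. Suppose the first two items are matched with probabilities $q_1,q_2\le1/2$. The neighbor of the last item is then free with probability $1-q_1/3-q_2/2$, so the expected value is at most
$$q_1+q_2+\tfrac12(1-q_1/3-q_2/2)\le 31/24.$$
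The ratio is therefore at most $31/72<\frac12(1-e^{-2})$.

Our algorithm instead simulates a fractional algorithm on a larger instance. An *$N$-lift* $\tilde G$ of $G$ is an instance of the following form.

- Each agent $j$ has $N$ *copies* $(j,t)$, all of the same type as $j$.
- Each item $i$ has $N$ *pieces* $(i,s)$, which arrive consecutively.
- Every edge of $\tilde G$ is a copy of an edge $e=ij$ of $G$. It joins a piece of $i$ to a copy of $j$ and has weight $w_e$.
- The copies of each edge $e=ij$ contain a perfect matching between the pieces of $i$ and the copies of $j$.

Every matching of $G$ yields a matching of $\tilde G$ with $N$ times the weight. Conversely, every matching of $\tilde G$, divided by $N$, projects to a fractional matching of $G$. Since the bipartite matching polytope is integral,
$$\mathrm{OPT}_c(\tilde G)=N\cdot\mathrm{OPT}_c(G). \tag{2}$$

So we may choose any lift without weakening the fractional algorithm's guarantee. We choose one in which later pieces see only the most loaded copies. This makes the simulation at least as constrained as the integral algorithm, whose item may be free precisely when its neighbors are likely to be taken.

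### 2.2 Algorithm for Unit Capacities

Fix a fractional algorithm $F$ and an integer $N\ge1$, and let $\delta=1/(N+2)$. Each agent draws a *seed* $y_j$ uniformly from $(0,1]$.

The edges of item $i$ are divided into $K_i$ *colors*. Colors matter only for concentration, and until Section 2.3 one color suffices. The item receives a list of *offers* $(e,\tau)$, where $e$ is one of its edges and $\tau\in[0,1]$ is a threshold. The list consists of $NK_i$ consecutive *blocks*, one for each piece and color. The item draws a *deadline* $D_i$, equal to each of $1,\dots,NK_i$ with probability $\delta/(NK_i)$ and to $\infty$ otherwise. All seeds and deadlines are independent.

An offer $(ij,\tau)$ in block $b$ is *live* if $y_j\le\tau$ and $b<D_i$. It is *accepted*, and its edge joins the matching $M$, if it is live and both endpoints are unmatched. Figure 1 specifies the offers.

---

**Lifted Ranking.** Draw the seeds, and start $F$ on the agents $A\times[N]$. When an item $i$ with at least one edge arrives:

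1. Draw $D_i$, and set $B_j=[N]$ for each neighbor $j$.
2. For $s=1,\dots,N$:
   - (a) Give $F$ the piece $(i,s)$. For each edge $e=ij$, this piece has a copy of $e$ to every $(j,t)$ with $t\in B_j$. Let $x_{e,s}$ be the total mass that $F$ puts on these copies.
   - (b) Go through the edges $e$ of $i$, color by color. For each, make an offer whose threshold is chosen so that the offer is accepted with probability $\delta x_{e,s}$.
   - (c) For each neighbor $j$, remove a least loaded copy from $B_j$.

---

Figure 1: The reduction from integral to fractional matching.

The probability in step (b) is unconditional: it is taken over all seeds and deadlines. Thus the simulation and the thresholds are deterministic, and depend only on the items seen so far. We must prove that suitable thresholds exist.

For a vertex $v$, the *run without $v$* processes the same offers, with the same seeds and deadlines, but with $v$ deleted. A vertex is *available* if it is neither matched nor deleted.

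**Lemma 2.1.** *At every moment, exactly one vertex is available in only one of the real run and the run without $v$. This exceptional vertex is available in the real run if and only if it lies on the same side of the graph as $v$.*

*Proof.* Initially the exceptional vertex is $v$. An offer accepted in both runs, or in neither, does not change it. An offer accepted in only one run involves the exceptional vertex, and is accepted in the run where that vertex is available. That vertex is then unavailable in both runs. The other endpoint, which lies on the opposite side, is now available only in the other run. $\square$

Fix an agent $j$. For an offer $(ij,\tau)$ in block $b$, let $U$ be the event that $b<D_i$ and that $i$ is unmatched just before this offer *in the run without $j$*. Let $\theta_j$ be the maximum of $\tau\mathbf 1_U$ over all offers made to $j$ so far, with $\theta_j=0$ initially.

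The variable $\theta_j$ is independent of $y_j$. The two runs make identical decisions until $j$ is matched, so $j$ is matched if and only if $y_j\le\theta_j$. Consequently, a new offer to $j$ with threshold $\tau$ is accepted with probability
$$f(\tau)=E\big[\max(\theta_j,\tau\mathbf 1_U)-\theta_j\big]. \tag{3}$$
The function $f$ is nondecreasing and $1$-Lipschitz, and $f(0)=0$.

Let $\ell_1,\dots,\ell_N$ be the loads of the copies of $j$, counting only the mass for which offers have already been made. We maintain the invariant
$$E\big[(\theta_j-z)^+\big]\le\delta\sum_{t=1}^N(\ell_t-z)^+\qquad\text{for all }z\ge0. \tag{4}$$

**Lemma 2.2.** *Suppose that (4) holds. Let $B$ be a nonempty set of copies, each at least as loaded as every copy outside $B$. Let $\ell'\in[0,1]^N$ arise from $\ell$ by increasing loads in $B$, and put $m=\delta\sum_t(\ell'_t-\ell_t)$. If $\Pr[U]\ge\delta|B|$, then:*

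1. *$f(1)\ge m$;*
2. *whenever $f(\tau)\le m$, inequality (4) holds for $\theta'=\max(\theta_j,\tau\mathbf 1_U)$ and $\ell'$.*

*Proof.* We first show that every event $Q$ with $\Pr[Q]\ge\delta|B|$ and every $z\ge0$ satisfy
$$E\big[(\theta_j-z)\mathbf 1_Q\big]+m\le\delta\sum_t(\ell'_t-z)^+. \tag{5}$$
Let $\lambda=\min_{t\in B}\ell_t$. If $z\le\lambda$, then by (4) the left side is at most $\delta\sum_t(\ell_t-z)^++m$, which equals the right side. If $z>\lambda$, we apply (4) at $\lambda$. The left side of (5) is
$$
\begin{aligned}
E\big[(\theta_j-\lambda)\mathbf 1_Q\big]-(z-\lambda)\Pr[Q]+m
&\le\delta\sum_{t\in B}(\ell_t-\lambda)-(z-\lambda)\delta|B|+m\\
&=\delta\sum_{t\in B}(\ell'_t-z).
\end{aligned}
$$
This proves (5).

Taking $Q=U$ and $z=1$ gives $m-f(1)\le0$, which is the first claim.

For the second claim, if $z\ge\tau$ then $(\theta'-z)^+=(\theta_j-z)^+$, so (4) persists. If $z<\tau$, the event $Q=\{\theta'>z\}$ contains $U$. Hence
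$$E[(\theta'-z)^+]=E[(\theta_j-z)\mathbf 1_Q]+f(\tau),$$
and (5) completes the proof. $\square$

**Theorem 2.3.** *For every fractional algorithm $F$ and every $N\ge1$, Lifted Ranking is a well-defined integral online algorithm. For every instance $G$ there is an $N$-lift $\tilde G$ such that, for every edge $e$ of $G$,*
$$\Pr[e\in M]=\frac{1}{N+2}\cdot\big(\text{total mass that $F$, run on $\tilde G$, puts on copies of $e$}\big).$$

*Proof.* The simulated instance is an $N$-lift: over an edge $ij$, match piece $(i,s)$ to the copy of $j$ removed just after that piece. While item $i$ is processed, only copies in $B_j$ gain load, and only least loaded ones leave. So $B_j$ always consists of most loaded copies. During piece $s$, its size is $N+1-s$.

We prove by induction over the offers that the thresholds exist and that (4) holds for all agents. Initially (4) is trivial. Consider an offer on $e=ij$ during piece $s$. Each piece has total mass at most $1$, so the earlier offers have matched $i$ with probability at most $s\delta$. By Lemma 2.1, if $i$ is unmatched in the real run, it is also unmatched in the run without $j$. Since $\Pr[D_i<\infty]=\delta$,
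$$\Pr[U]\ge1-s\delta-\delta=\delta(N+1-s)=\delta|B_j|.$$

Apply Lemma 2.2 with $m=\delta x_{e,s}$. By its first part and continuity, some $\tau$ has $f(\tau)=m$. By its second part, this offer preserves (4) for $j$. The offer changes neither side of (4) for any other agent. Summing the acceptance probabilities over $s$ gives the formula. $\square$

The equivalence of all capacity regimes follows.

**Theorem 2.4.** *For every $k$-objective problem and every $\alpha\in[0,1]^k$, the following are equivalent.*

1. *$\alpha$ is achievable by fractional algorithms.*
2. *$\alpha$ is achievable by integral algorithms with unit capacities.*
3. *$\alpha$ is achievable by integral algorithms with arbitrary integer capacities.*
4. *For every $\epsilon>0$ there are a capacity $C$ and an integral algorithm that is $(1-\epsilon)\alpha$-competitive when all capacities equal $C$.*

*Proof.* If $F$ is $\beta$-competitive, Theorem 2.3 and (2) show that Lifted Ranking is $\frac N{N+2}\beta$-competitive. So 1 implies 2. Splitting each agent into agents of unit capacity shows that 2 implies 3, which clearly implies 4.

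Given an algorithm for capacity $C$, feed it $C$ duplicates of each item. Let $x_e$ be the expected number of duplicates matched along $e$, divided by $C$. This is a fractional algorithm with the same ratios, so 4 implies 1. $\square$

From now on, "achievable" refers to any of these conditions.

### 2.3 Simultaneous Guarantees and Running Time

Changing one seed can alter a long alternating path, and with it the weights of many matched edges. The deadlines cut such paths short.

**Lemma 2.5.** *Suppose each item has at most $K$ colors. Let $u$ give every edge a value in $[0,1]$ that depends only on its item and its color. For any fixed thresholds, the total $u(M)$ satisfies*
$$\mathrm{Var}[u(M)]\le14K^2(N+2)^4\,\nu.$$

*Proof.* We use the Efron–Stein inequality [5, Theorem 3.1]: if $Y$ is a function of independent variables $X_v$, and $Y_v$ is any function of the variables other than $X_v$, then $\mathrm{Var}[Y]\le\sum_vE[(Y-Y_v)^2]$. Here the variables are the seeds and deadlines. We take $Y=u(M)$ and $Y_v=u(M^{-v})$, where $M^{-v}$ is the output of the run without $v$.

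Fix $v$. Reveal all seeds, and then reveal the deadlines in order of arrival. Just before $D_i$ is revealed for an item $i\ne v$, we know, for each of the two runs, the block in which $i$ would be matched if $D_i=\infty$. We take this block to be $\infty$ if $i$ would stay unmatched. Call $i$ *critical* if the two blocks differ, say $b<b'$. A noncritical item contributes equally to $Y$ and $Y_v$, whatever its deadline.

A critical item has $D_i=b'$ with conditional probability at least $q=\delta/(NK)$. It is then matched in exactly one run, so it is the exceptional vertex of Lemma 2.1. After its own offers it remains exceptional forever, and no later item is critical. The number $L$ of critical items therefore satisfies
$$\Pr[L>t]\le(1-q)^t\Pr[L\ge1],\qquad\text{so}\qquad E[L^2]\le2q^{-2}\Pr[L\ge1].$$

The first critical item has $D_i=\infty$ with conditional probability at least $2/3$. In that case the two runs make different decisions, which is possible only if $v$ is matched in $M$. Hence $\Pr[L\ge1]\le\frac32\Pr[v\text{ matched}]$.

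Since $|Y-Y_v|\le L+\mathbf 1[v\text{ matched}]$ and $q\le1/3$,
$$E[(Y-Y_v)^2]\le(6q^{-2}+2)\Pr[v\text{ matched}]\le7q^{-2}\Pr[v\text{ matched}].$$
At most $2\nu$ vertices are matched, so summing over $v$ proves the lemma. $\square$

**Theorem 2.6.** *Let $\alpha$ be achievable for a problem in which all nonzero weight coordinates lie in $[1,W]$. For every $\epsilon>0$ there is an integral algorithm for unit capacities such that, on every instance,*
$$\Pr\big[V_c\ge(\alpha_c-\epsilon)\mathrm{OPT}_c\text{ for all }c\big]\ge1-\kappa\sum_{c:\,\mathrm{OPT}_c>0}\frac{\nu}{\mathrm{OPT}_c^2},$$
*where $\kappa$ depends only on $k$, $W$ and $\epsilon$.*

*Proof.* We may assume $\epsilon<1$. Let $\eta=\epsilon/4$. Take a $(1-\eta)\alpha$-competitive fractional algorithm, and let $N=\lceil2/\eta\rceil$. Round the nonzero coordinates down to powers of $1+\eta$, and color each edge by its rounded vector. There are at most $(2+\log_{1+\eta}W)^k$ colors.

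The rounded value in objective $c$ is at most $V_c$. By Theorem 2.3 its expectation is at least $(1-\eta)^3\alpha_c\mathrm{OPT}_c\ge(\alpha_c-3\eta)\mathrm{OPT}_c$. Apply Lemma 2.5 to the rounded weights divided by $W$. Chebyshev's inequality with deviation $\eta\,\mathrm{OPT}_c$ and a union bound finish the proof. $\square$

The thresholds need not be computed exactly.

**Lemma 2.7.** *Apart from running $F$, one can choose thresholds online in time polynomial in the size of $G$, $N$ and $1/\epsilon$, with the following guarantee. With probability at least $1-\epsilon$ over auxiliary samples, the resulting edge probabilities differ from those of Theorem 2.3 by at most $\epsilon$ in total.*

*Proof.* Consider the $t$-th offer, with target probability $m$, and let $\eta_t=1/\lceil5t^2/\epsilon\rceil$. Replay the earlier offers on fresh seeds and deadlines. By Hoeffding's inequality, polynomially many replays estimate $f$ to within $\eta_t$ at all multiples of $\eta_t$, except with probability $\eta_t$. Choose the largest multiple $\tau\le1$ whose estimate is at most $m-\eta_t$, or $\tau=0$ if there is none.

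If all estimates are accurate, then $f(\tau)\le m$ for every offer. This is all that the induction in Theorem 2.3 requires, so $f(1)\ge m$ continues to hold. As $f$ is $1$-Lipschitz, it follows that $f(\tau)\ge m-3\eta_t$. Finally, $\sum_t3\eta_t<\epsilon$. $\square$

Lemma 2.5 holds for any fixed thresholds, so it applies conditionally on the samples.

## 3 Multi-Objective Online Matching with Separate Groups

We next reduce several objectives to one. A single-objective problem, given by a nonempty family of nonempty subsets of $(0,\infty)$, is *scale-invariant* if every positive multiple of a type is a type. In the *direct sum* of problems $\mathcal T_1,\dots,\mathcal T_k$, each agent belongs to one group $c$ and has a type in $\mathcal T_c$. Objective $c$ is the weight matched to group $c$. An item may have neighbors in every group.

For $p\in[0,1]$, let $\rho_c(p)$ be the supremum of the competitive ratios of fractional algorithms for $\mathcal T_c$ that use at most a fraction $p$ of each item. The optimum still uses whole items. The function $\rho_c$ is nondecreasing. Scaling an algorithm down shows that $\rho_c(\lambda p)\ge\lambda\rho_c(p)$ for $\lambda\le1$, and a single edge shows that $\rho_c(p)\le p$. Hence $\rho_c$ is continuous.

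An algorithm might hope to beat fixed shares by giving each item to the group that needs it most. To rule this out, we put prices on the items of hard single-objective instances. We then overlay many shifted and rescaled instances so that only items of equal price compete.

**Lemma 3.1.** *Let $\alpha_c>\rho_c(p)$. There are a set of agents for $\mathcal T_c$, a finite prefix-closed set $H$ of nonempty item sequences, a distribution $\mu$ with support $H$, and prices $\pi_h>0$, such that every fractional algorithm satisfies*
$$E_{G\sim\mu}\Big[V(G)-\alpha_c\mathrm{OPT}(G)-\sum_{h\text{ prefix of }G}\pi_h(z_h-p)\Big]<0. \tag{6}$$
*Here $z_h$ is the fraction of the last item of $h$ that the algorithm uses. The inequality remains valid after any sufficiently small change of the prices.*

*Proof.* Agents are announced in advance, so there is a fixed set of agents on which no algorithm with share $p$ is $\alpha_c$-competitive. An algorithm on these agents specifies, for each item sequence, the masses of its last item. It is thus a point in a product of compact cubes. Each capacity, share or competitiveness constraint is closed and involves finitely many coordinates. By compactness, finitely many constraints are already infeasible. Let $H$ consist of the sequences they involve and their prefixes.

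Let $X$ be the polytope of fractional algorithms on $H$, without the share constraint. The affine image of $X$ with coordinates $V(h)-\alpha_c\mathrm{OPT}(h)$ and $p-z_h$, for $h\in H$, misses the nonnegative orthant. By separation, there are $\mu_h,\lambda_h\ge0$ such that
$$\sum_h\mu_h\big(V(h)-\alpha_c\mathrm{OPT}(h)\big)+\sum_h\lambda_h(p-z_h)<0\quad\text{on }X.$$
Since $X$ is compact, this survives small changes of the coefficients. We may therefore take them all positive, and normalize so that $\sum_h\mu_h=1$. Let $q_h$ be the probability that $h$ is a prefix of $G\sim\mu$, and set $\pi_h=\lambda_h/q_h$. $\square$

**Theorem 3.2.** *Let $\mathcal T_1,\dots,\mathcal T_k$ be scale-invariant. A vector $\alpha$ is achievable for their direct sum if and only if there are $p_c\ge0$ with $\sum_cp_c\le1$ and $\alpha_c\le\rho_c(p_c)$ for all $c$.*

*Proof.* By Theorem 2.4 we may consider fractional algorithms. For sufficiency, run one algorithm for each group, with share $p_c$.

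The stated set of vectors is closed, so for necessity it suffices to consider an $\alpha$-competitive algorithm $F$. Instances with only one group show that $\alpha_c\le\rho_c(1)$. Let $\sigma_c$ be the least $p$ with $\rho_c(p)\ge\alpha_c$, and suppose that $\sum_c\sigma_c>1$. Discard the groups with $\sigma_c=0$. For the others, choose $0<p_c<\sigma_c$ with $\sum_cp_c>1$.

Apply Lemma 3.1 to each group, with share $p_c$. Choose $\gamma>1$ so close to $1$ that every price can be replaced by an integer power $\pi_h=\gamma^{d_h}$. Let $\Delta$ bound all $|d_h|$ and all sequence lengths $|h|$. Put $P_c=\sum_hq_h\pi_h$, where the sum is over the sequences of group $c$.

*The instance.* Fix large integers $L$ and $Z$. For each group $c$ and each $(a,b)\in[L]^2$, create $\lfloor Z\gamma^b/P_c\rfloor$ *subinstances*. Each has its own agents and is drawn independently from that group's distribution, with all weights multiplied by $\gamma^{-b}$. We call the items of the subinstances *requests*.

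The request that ends a prefix $h$ is placed in the *cell* $(t,g)=(a+|h|,\,b-d_h)$. Its scaled price is $\gamma^{-b}\pi_h=\gamma^{-g}$, which depends only on the cell. If a cell has $n_c$ requests of group $c$, pack them by a fixed rule into $\max_cn_c$ items, with at most one request per group in each item. An item has all the edges of its requests. The cells arrive in lexicographic order.

No two requests of one group share an item, so $\mathrm{OPT}_c$ is the sum of the optima of that group's subinstances.

*Applying the prices.* Fix one subinstance, and condition on the draws of all the others. The input through round $t=a+|h|$ depends on this subinstance only through its prefix $h$. So $F$ induces an online fractional algorithm on it, and (6) applies. Multiplying by $\gamma^{-b}$ and summing over subinstances gives
$$0\le\sum_cE[V_c-\alpha_c\mathrm{OPT}_c]\le E\Big[\sum_{\text{cells }(t,g)}\gamma^{-g}\max_cn_c\Big]-(1-o(1))\,ZL^2\sum_cp_c. \tag{7}$$
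Here we used that the requests in one item receive total mass at most $1$. The term $o(1)$ refers to $Z\to\infty$ with $L$ fixed.

For a given cell and sequence $h$, at most one pair $(a,b)$ sends $h$ to that cell. Therefore
$$E[n_c]\le\sum_hq_hZ\gamma^{g+d_h}/P_c=Z\gamma^g.$$
Each subinstance contributes at most one request to the cell, so $n_c$ is a sum of independent indicators. Its variance is at most its mean, and hence $E[\max_cn_c]\le Z\gamma^g+k\sqrt{Z\gamma^g}$.

There are at most $(L+2\Delta)^2$ cells. Dividing (7) by $Z$ and letting $Z\to\infty$ yields $L^2\sum_cp_c\le(L+2\Delta)^2$. For large $L$ this contradicts $\sum_cp_c>1$. $\square$

## 4 Multi-Objective Online Weighted Matching

We now evaluate the frontier when the edge weights at agent $j$ lie in a known interval $[w_j,Rw_j]$. The ratio $R\ge1$ is fixed, and the scales $w_j>0$ are arbitrary. For $p\in(0,1]$, let $r_R(p)$ be the unique $r\in(0,p)$ with
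$$r\ln R-p\ln(1-r/p)=1,$$
and let $r_R(0)=0$. In particular, $r_1(p)=p(1-e^{-1/p})$.

**Lemma 4.1.** *For this single-objective problem, the optimal fractional ratio with share $p$ is $r_R(p)$.*

*Proof.* Let $p>0$. Write $r=r_R(p)$, $a=1-r/p$ and $\ell_0=-p\ln a=1-r\ln R$.

*Algorithm.* Let $\phi(\ell)=e^{(\ell-\ell_0)/p}$ for $\ell\le\ell_0$, and $\phi(\ell)=e^{(\ell-\ell_0)/r}$ for $\ell\ge\ell_0$. Then $\phi(1)=R$. The integral $\Phi(\ell)=\int_0^\ell\phi$ equals $r-p(1-\phi(\ell))$ in the first range and $r\phi(\ell)$ in the second. Since $r\le p$, in both ranges
$$p\,(w-\phi(\ell))^++\Phi(\ell)\ge rw\qquad\text{for all }w\ge1. \tag{8}$$

The *margin* of an edge $e=ij$ is $w_e-w_j\phi(\ell_j)$, where $\ell_j$ is the current load of $j$. Assign each item continuously to its edges of largest margin, stopping when mass $p$ is used or no margin is positive. A full agent has no edge of positive margin, so capacities are respected.

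Let $u_i$ be the integral of the margin over the mass assigned from item $i$. In terms of the final loads, the algorithm's value is $\sum_iu_i+\sum_jw_j\Phi(\ell_j)$. Margins only decrease, so $u_i\ge p(w_e-w_j\phi(\ell_j))^+$ for every edge $e=ij$. By (8), $u_i+w_j\Phi(\ell_j)\ge rw_e$. Summing over an optimal matching gives the ratio $r$.

*Hardness.* Take $n$ agents of type $[1,R]$ in a hidden random order, and let $m=\lceil an\rceil$. For $t=n,n-1,\dots,m+1$, an item arrives with edges of weight $1$ to the first $t$ agents.

Next let $\gamma=R^{1/n}$, and independently draw $S\in\{0,\dots,n\}$ with $\Pr[S\ge s]=\gamma^{-s}$. In each round $s=0,\dots,S$, each of the first $m$ agents receives a private item of weight $\gamma^s$. Since $E[\gamma^S]=1+n(1-1/\gamma)\to1+\ln R$,
$$E[\mathrm{OPT}]\ge n(1+a\ln R-o(1)).$$

A unit of capacity that the algorithm reserves for round $s$ earns $\gamma^s\gamma^{-s}=1$ in expectation. So each of the first $m$ agents yields expected value at most $1$ in total. Mass assigned from item $t$ lands outside these agents with probability $1-m/t$. Hence
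$$E[V]\le m+p\sum_{t=m+1}^n\Big(1-\frac mt\Big)=n\big(a+p(1-a+a\ln a)+o(1)\big).$$
Finally, $a+p(1-a+a\ln a)=r+a(1-\ell_0)=r(1+a\ln R)$. $\square$

Combining Lemma 4.1 with Theorem 3.2 gives the frontier.

**Theorem 4.2.** *Suppose the agents form $k$ groups, objective $c$ is the weight matched to group $c$, and the edge weights at an agent $j$ of group $c$ lie in a known interval $[w_j,R_cw_j]$. Without disposal, $\alpha$ is achievable if and only if $\alpha_c\le r_{R_c}(p_c)$ for all $c$, for some shares $p_c\ge0$ summing to $1$.*

For vertex weights, the groups need not be separate.

**Theorem 4.3.** *Suppose each agent $j$ has a known vector $w_j\in\mathbb R^k_{\ge0}$, which is the weight of all its edges. With unit capacities, and equally with large ones, $\alpha$ is achievable if and only if*
$$\alpha_c\le p_c\big(1-e^{-1/p_c}\big)\quad\text{for all }c,$$
*for some shares $p_c\ge0$ summing to $1$. The bound is read as $0$ when $p_c=0$.*

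*Proof.* This problem contains that of Theorem 4.2 with all $R_c=1$, which proves necessity.

For sufficiency, give agent $j$ a clone of weight $w_j^c$ in each group $c$ with $w_j^c>0$. Run the unit-capacity algorithm of Theorem 4.2 on the clones. When an item is matched to a clone of $j$, give it to $j$ if $j$ is free. Every agent with a matched clone ends up matched. So each objective is at least its simulated value, and the optima are unchanged. $\square$

Two vertex-weighted groups with capacities $C$ form a special case of the second weighted matching model of [9]. They are also a special case of its budgeted models, with bids $w_j$ and budgets $Cw_j$. Our hardness holds for every $C$, so the curve (1) in Theorems 3.2, 4.4 and 4.5 of [9] is optimal at every point.

## 5 Bi-Objective Online Matching with Two Colors

In the problem of Aggarwal et al. [1], there are $n$ agents of unit capacity, every edge is red or blue, and each color contains a perfect matching. The goal is to maximize $E[\min(V_{\rm red},V_{\rm blue})]$, where the two values count the matched edges of each color. They give a $(3-4/\sqrt e)\approx0.573$-competitive algorithm and prove an upper bound of $1-1/e$.

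Choosing a random color and running Ranking on it makes both expectations large, but leaves the minimum at zero. Our reduction gives a single matching that is good in both colors.

**Theorem 5.1.** *There is a $\big(1-1/e-O(n^{-1/6})\big)$-competitive integral algorithm for two-color online matching on graphs with $n$ agents and a perfect matching in each color.*

*Proof.* Let $F$ be the average of two runs of the algorithm of Lemma 4.1 with $R=p=1$, one on the red edges and one on the blue edges. It is $\frac12(1-1/e)$-competitive in each color.

Run Lifted Ranking with these two colors and $N=\lceil n^{1/6}\rceil$. By Theorem 2.3, each count has expectation at least $\frac N{N+2}(1-1/e)\frac n2$. By Lemma 2.5, each has standard deviation $O(N^2\sqrt n)$. The expected minimum is at least the smaller expectation minus the two standard deviations, so it is at least
$$(1-1/e)\,n/2-O(n^{5/6}).$$
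No matching has more than $n/2$ edges of both colors, which proves the ratio. $\square$

## 6 Conclusions

For adversarial online matching with linear objectives and final decisions, large capacities allow no tradeoff that unit capacities do not. It is therefore enough to design fractional algorithms, and for scale-invariant objectives on separate groups it is enough to design them one objective at a time.

The reduction has two limits. Lifts do not preserve degree bounds or random arrival order, so it does not transfer guarantees that rely on them. It also uses the fact that a unit of capacity is matched only once. Whether capacities matter for general edge weights with free disposal remains open, even for one objective.
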